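# On the Price of Consistency: Exact Generation and a Sharp Loss Bound at Every Level of Sampler Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is consistent if it predicts the mean output of its own sampler. Lai et al. (2023b) linked consistent diffusion models to consistency models through a family of samplers with noise level $\lambda$. For $\lambda\neq1$ the posterior mean is not consistent, so consistency conflicts with denoising score matching. We determine the outcome of this conflict for bounded data. A suitably weighted denoising loss, whenever finite, has a unique minimizer among conservative consistent denoisers, and this minimizer generates the data distribution exactly. Its loss is at most $\lambda^\lambda\big(2/(1+\lambda)\big)^{1+\lambda}$ times that of the posterior mean, in every dimension, and no smaller factor is possible. Its integrated one-step sampling error is exactly $\lambda$ times its loss. Exact generation and a sharp bound also hold for time-varying $\lambda$. The main tool is an inequality for the correlation of a random vector with a Brownian motion.

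## 1. Introduction

Diffusion models (Song et al., 2021) learn a denoiser by denoising score matching (DSM) and use it to drive a sampler. Several methods also require the network to agree with the sampling dynamics. They include the Consistent Diffusion Model (CDM; Daras et al., 2023), the Consistency Model (CM; Song et al., 2023) and FP-Diffusion (Lai et al., 2023a). Lai et al. (2023b) related these requirements. They observed that the definition behind CDM turns into the one behind CM when the sampler noise $\lambda$ is set to zero, and they called for a single framework combining the benefits of these models.

Relating the definitions does not yet give such a framework. At $\lambda=1$, the posterior mean minimizes DSM, is consistent, and generates the data. At every other $\lambda$, imposing consistency forces the network away from the posterior mean, and the usual justification of a diffusion sampler is lost. We answer the three questions that this raises.

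1. **Is the resulting model biased?** No. Each noise schedule has a matching DSM weighting for which the constrained optimum generates the data exactly (Theorem 4.1).
2. **How much denoising accuracy is lost?** At most an explicit factor that depends only on the schedule. We find its exact value for every schedule (Theorem 4.2).
3. **What is gained?** For constant $\lambda$, the error of jumping to the end in one step is $\lambda$ times the training loss. As $\lambda\to0$, the model converges to a one-step generator, the optimal transport map (Theorem 4.3).

The endpoints $\lambda=0$ and $\lambda=1$ follow from earlier work, reviewed in Section 3. Our contribution concerns all other schedules, together with the inequality that controls them (Proposition A.1).

## 2. Background

Let $X\sim\mu$, where $\mu$ is supported in the ball of radius $\rho$ about the origin of $\mathbb R^d$ and is not a point mass. We use the variance exploding process $X+\sqrt t\,Z$, with $Z\sim\mathcal N(0,I)$ independent of $X$.

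A *denoiser* is a bounded smooth map $h:\mathbb R^d\times(0,\infty)\to\mathbb R^d$. It induces the score $s=(h-x)/t$. It is *conservative* if each $h(\cdot,t)$ is a gradient. The posterior mean and its error are
$$h^*(x,t)=\mathbb E[X\mid X+\sqrt tZ=x],\qquad \mathrm{mmse}(t)=\mathbb E|h^*(X+\sqrt tZ,t)-X|^2 .$$

A *schedule* is a smooth function $\lambda:(0,\infty)\to[\lambda_-,\lambda_+]\subset(0,\infty)$. The $\lambda$-SDE of $h$ runs backward in time (Karras et al., 2022; Lai et al., 2023b):
$$dx=-\frac{1+\lambda(t)}2\,\frac{h(x,t)-x}{t}\,dt+\sqrt{\lambda(t)}\,d\bar w_t. \tag{1}$$
Lai et al. (2023b) write the noise coefficient as $\lambda$. We use $\sqrt\lambda$, which agrees at $\lambda\in\{0,1\}$ and preserves the noised marginals when $h=h^*$.

To each schedule we attach the functions
$$u(t)=\exp\Big(-\int_1^t\frac{1+\lambda(\tau)}{2\tau}d\tau\Big),\qquad v(t)=t\,u(t)^2,\qquad w(t)=-u'(t),$$
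and the *matching DSM loss*
$$\mathcal L(h)=\int_0^\infty w(t)\,\mathbb E|h(X+\sqrt tZ,t)-X|^2\,dt. \tag{2}$$
For $\lambda=1$ this is the likelihood weighting. For $\lambda=0$ it is the usual flow matching loss.

The unconstrained minimum is $\mathcal L^*=\mathcal L(h^*)$. **We assume $\mathcal L^*<\infty$.** Since $\mathrm{mmse}(t)\le\min(\rho^2,d\cdot t)$, this holds for every $\mu$ when $\lambda_+<1$. It holds for every schedule when $\mu$ is finitely supported, because the error then decays exponentially in $1/t$.

Both $u$ and $v$ increase from $0$ to $\infty$ as $t$ decreases, and $v'=-\lambda u^2$. Take $v$ as the clock, write $u_v$ for the corresponding value of $u$, and put $\gamma=du/dv$. In the variable $y=ux$, Eq. (1) becomes
$$dy_v=h(y_v,v)\,du_v+dW_v, \tag{3}$$
where $W$ is a standard Brownian motion and $h(y,v)$ stands for $h(y/u(t),t)$. Noised data have the law of $u_vX+\sqrt v\,Z$.

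The *sampler* of $h$ is the solution of Eq. (3) with $y_0=0$. It starts from pure noise, in the sense that $x(t)/\sqrt t\to\mathcal N(0,I)$ in law as $t\to\infty$. It exists and is unique in law by Girsanov's theorem, because
$$\int_0^{v(t)}\gamma^2\,dv=\int_t^\infty\frac{(1+\lambda)^2}{4\lambda\tau^2}\,d\tau<\infty .$$

## 3. Consistency-type models

Table 1 places our results between the two known cases.

**Table 1.** The DSM-optimal conservative consistent denoiser for constant $\lambda$.

| Sampler | Optimal denoiser | Worst case of $\mathcal L/\mathcal L^*$ | One-step error |
|---|---|---|---|
| $\lambda=1$ (Sec. 3.1) | Posterior mean | $1$ | $\mathcal L$ |
| $\lambda=0$ (Sec. 3.2) | Straight optimal transport flow | $2$ | $0$ |
| Any $\lambda>0$ (Sec. 4) | $h^\circ$ | $\lambda^\lambda\big(\tfrac2{1+\lambda}\big)^{1+\lambda}$ | $\lambda\mathcal L$ |

### 3.1 CDM and FP-Diffusion

**Definition 3.1** (Consistent denoiser; Daras et al., 2023; Lai et al., 2023b). A denoiser $h$ is *$\lambda$-consistent* if, from every starting point $(x,t)$, its own SDE (1) converges almost surely to a limit $x(0)$, and
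$$h(x,t)=\mathbb E[x(0)\mid x(t)=x].$$

With $\mathcal J_h$ the spatial Jacobian, define the residual
$$\mathcal R_h=\partial_th-\frac\lambda2\Delta h-\frac{1+\lambda}2\,\mathcal J_h\,s .$$
The next statement is due to the same authors for $\lambda=1$, and their argument carries over.

**Proposition 3.2.** *A denoiser is $\lambda$-consistent if and only if $\mathcal R_h\equiv0$. In the coordinates of Eq. (3), this condition reads*
$$\partial_vh+\tfrac12\Delta h+\gamma\,(h\cdot\nabla)h=0. \tag{4}$$

*Proof.* If $h$ is consistent, the Markov property makes $h(y_v,v)$ a martingale. Its Itô drift, the left side of Eq. (4), therefore vanishes at every starting point.

Conversely, under Eq. (4), $h(y_v,v)$ is a bounded martingale and converges. For $v\ge1$ we have $u_v\ge v^{(1+\lambda_+)/(2\lambda_+)}$, so $W_v/u_v\to0$ almost surely. By Eq. (3), $x=y_v/u_v$ has the same limit as $h(y_v,v)$. ∎

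For $\lambda=1$ and conservative $h$, this is the score Fokker–Planck equation of FP-Diffusion. The posterior mean satisfies that equation. Hence for general $\lambda$,
$$\mathcal R_{h^*}=\tfrac{1-\lambda}2\,(\Delta h^*+\mathcal J_{h^*}s^*).$$
Integration by parts under the noised data law gives $\mathbb E\langle h^*,\Delta h^*+\mathcal J_{h^*}s^*\rangle=-\mathbb E\|\mathcal J_{h^*}\|_F^2<0$. So $h^*$ is $\lambda$-consistent only when $\lambda\equiv1$.

### 3.2 CM and straight flows

At $\lambda=0$, consistency says that $h$ is constant along ODE trajectories, which is the CM condition (Lai et al., 2023b, Theorem 4.1). The original CM follows the ODE of the true score. When $h$ drives its own ODE, as in Definition 3.1, the trajectories are straight lines.

Kornilov et al. (2024) showed that flow matching over straight flows with a convex potential recovers the optimal transport map. Gushchin et al. (2024) proved an analogue for Schrödinger bridges, which corresponds to constant $\gamma$ in Eq. (3).

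At $\lambda=0$ the constrained minimum of the loss is $2G(\mu)$, where
$$G(\mu)=\max\{\mathbb E\langle X,Z\rangle:\ X\sim\mu,\ Z\sim\mathcal N(0,I)\}$$
and the maximum is over couplings. Comparing $G(\mu)$ with the integrated MMSE is a form of the majorizing measure theorem; see Liu (2025) and Zadik (2026). The optimal constants in that comparison were found in arXiv:2612.49174 and give the factor $2$ in Table 1. We claim no novelty for this endpoint.

That comparison concerns a single Gaussian vector. A sampler with $\lambda>0$ receives its noise gradually, so a bound for it must also account for when the output is decided.

## 4. Relation of consistency and denoising score matching

Our proofs use a dual problem, in the spirit of stochastic optimal transport (Mikami & Thieullen, 2006). A *pair* consists of a $d$-dimensional Brownian motion $W$ in a filtration $(\mathcal F_v)$ and a vector $X\sim\mu$ on the same space, with arbitrary dependence. Put
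$$M_v=\mathbb E[X\mid\mathcal F_v],\qquad D(v)=\mathbb E|X-M_v|^2,\qquad \mathcal A_V=2\,\mathbb E\langle X,W_V\rangle-\int_0^VD\,du .$$
Let $\mathcal A^*$ be the supremum of $\mathcal A_V$ over all pairs and all $V<\infty$.

### 4.1 Consistency and exact generation

CDM and FP-Diffusion impose consistency through a regularizer. To cover that formulation as well, set
$$\mathcal P(g)=2\int_0^\infty u(t)\big(\rho+\sqrt{2td}\,\big)\sup_x|\mathcal R_g(x,t)|\,dt .$$

**Theorem 4.1** (Exact generation). *There is a conservative $\lambda$-consistent denoiser $h^\circ$ of finite loss whose sampler $x^\circ$ satisfies $x^\circ(0)\sim\mu$. For every conservative denoiser $g$,*
$$\mathcal L(g)+\mathcal P(g)\ \ge\ \mathcal L(h^\circ)+\int_0^\infty w(t)\,\mathbb E\big|(g-h^\circ)(x^\circ(t),t)\big|^2dt. \tag{5}$$
*Thus $h^\circ$ is the unique minimizer of $\mathcal L$ among conservative $\lambda$-consistent denoisers, and of $\mathcal L+\mathcal P$ among all conservative denoisers.*

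*Proof.* Proposition A.4 constructs a conservative consistent $h^\circ$ that generates $\mu$. Its sampler defines a pair with $X=x^\circ(0)$ and $M_v=h^\circ(y_v,v)$, for which $\mathcal L(h^\circ)\le\liminf_V\mathcal A_V$.

Lemma A.3, applied with $g=h^\circ$ to every pair, gives $\mathcal L(h^\circ)\ge\mathcal A^*$. Therefore
$$\mathcal L(h^\circ)=\mathcal A^*=\lim_{V\to\infty}\mathcal A_V, \tag{6}$$
where the limit is for the sampler's pair. This value is finite by Lemma A.2.

Now apply Lemma A.3 to $g$ and the sampler's pair, and let $V\to\infty$. This gives Eq. (5). Uniqueness follows because $x^\circ(t)$ has a positive density and denoisers are continuous. ∎

The theorem does not say that $h^\circ$ approximates the posterior mean, or that its sampler passes through the noised data laws. The output is exact without either property.

### 4.2 Consistency and denoising error

Define the *price* of a schedule by
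$$C=\sup_{t,t'>0}\ \frac{u(t')}{u(t)}\Big(2\sqrt{t'/t}-1\Big).$$

**Theorem 4.2** (The price of consistency). *In every dimension,*
$$\mathcal L^*\le\mathcal L(h^\circ)\le C\,\mathcal L^*.$$
*For every $C'<C$, there is a two-point distribution on $\mathbb R$ for which every $\lambda$-consistent denoiser has loss greater than $C'\mathcal L^*$. We have $C=1$ if and only if $\lambda\equiv1$. For constant $\lambda$,*
$$C=C(\lambda)=\lambda^\lambda\Big(\frac2{1+\lambda}\Big)^{1+\lambda}.$$

*Proof.* The lower bound holds because $h^*$ is the posterior mean. The upper bound follows from Eq. (6) and Lemma A.2 with $\theta=1$.

For sharpness, fix $t,t'$ with $t'>t/4$. Let $\bar\Phi$ be the standard normal tail, and for $z\ge1$ put $\varepsilon=\bar\Phi(z)$ and $c=z\sqrt t$. Take $\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_c$.

With $V=v(t')$, consider the pair $X=c\,\mathbf 1\{W_V>z\sqrt V\}$. It has $\mathbb E[XW_V]\ge cz\sqrt V\varepsilon$ and $D\le c^2\varepsilon$. Every denoiser on $\mathbb R$ is conservative, so Lemma A.3 gives, for every consistent $g$,
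$$\mathcal L(g)\ge\mathcal A_V\ge c^2\varepsilon\,u(t')\Big(2\sqrt{t'/t}-1\Big).$$

Next we bound $\mathcal L^*$. At every noise level, $\mathrm{mmse}(\tau)\le c^2\varepsilon$. For $\tau<t$, let $\eta=\frac z2(\sqrt{t/\tau}-1)$. Estimate $X$ by $c$ if the observation exceeds $(z+\eta)\sqrt\tau$, and by $0$ otherwise. The error probability is at most
$$\bar\Phi(z+\eta)+\varepsilon\bar\Phi(\eta)\le2\varepsilon e^{-\eta^2/2}.$$
Since $w$ grows at most polynomially at $0$, dominated convergence gives
$$\frac{\mathcal L^*}{c^2\varepsilon}\le u(t)+2\int_0^tw(\tau)\,e^{-z^2(\sqrt{t/\tau}-1)^2/8}\,d\tau\ \longrightarrow\ u(t)\qquad(z\to\infty).$$
Taking the ratio and optimizing over $t,t'$ proves sharpness.

For constant $\lambda$, $C=\sup_{k>0}k^{-(1+\lambda)}(2k-1)$. The maximum is at $k=(1+\lambda)/(2\lambda)$ and has the stated value. For a general schedule, the expression defining $C$ equals $1$ at $t'=t$, with $t'$-derivative $(1-\lambda(t))/(2t)$. So $C=1$ forces $\lambda\equiv1$. ∎

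Because the lower bound is one-dimensional, $C$ is the exact worst-case price over all dimensions and data, whether or not conservativity is required. For example, $C(1/2)\approx1.09$, $C(1/10)\approx1.53$ and $C(2)\approx1.19$. Removing sampler noise never costs more than a factor $2$, while the price of adding it grows exponentially in $\lambda$.

### 4.3 CDM and CM

We now quantify the passage from CDM to CM. Let $T$ be the optimal transport map from $\mathcal N(0,I)$ to $\mu$. By Brenier (1991), $(Z,T(Z))$ is the unique coupling that attains $G(\mu)$.

**Theorem 4.3** (From CDM to a one-step generator). *Let $\lambda$ be constant.*

*(i) The one-step error of $h^\circ$ along its sampler is*
$$J:=\int_0^\infty w(t)\,\mathbb E\big|h^\circ(x^\circ(t),t)-x^\circ(0)\big|^2dt=\lambda\,\mathcal L(h^\circ)\le\lambda C(\lambda)\,\mathcal L^*.$$

*(ii) For fixed $t$, as $\lambda\to0$,*
$$\big(x^\circ(t),\ h^\circ(x^\circ(t),t),\ x^\circ(0)\big)\longrightarrow\big(T(Z)+\sqrt tZ,\ T(Z),\ T(Z)\big)\quad\text{in law}.$$

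*Proof.* (i) Here $u_v=v^p$ with $p=(1+\lambda)/(2\lambda)$. For the sampler's pair, $J=\int_0^\infty D\,du$, which is finite by Proposition A.4. By Eq. (6), $K=\lim_V\mathbb E\langle X,W_V\rangle$ exists and $2K-J=\mathcal A^*$.

For $c>0$, keep $X$ and use the Brownian motion $\sqrt c\,W_{v/c}$ in the filtration $\mathcal F_{v/c}$. This is again a pair, so $2\sqrt c\,K-c^pJ\le\mathcal A^*$, with equality at $c=1$. Differentiating at $c=1$ gives $K=pJ$. Hence $\mathcal A^*=(2p-1)J=J/\lambda$.

(ii) The value $\mathcal L^*$ is bounded over $\lambda\le1/2$, so $J\to0$. Since $D$ is nonincreasing, $D(v)\le J/u_v$. Splitting $[1,\infty)$ into dyadic intervals gives
$$|K-\mathbb E\langle X,W_1\rangle|\le\sum_{k\ge0}\sqrt{2^kd\,D(2^k)}\le\sqrt{Jd}\sum_{k\ge0}2^{k(1-p)/2}\longrightarrow0 .$$

For $V<1$, the pair $X=T(W_V/\sqrt V)$ shows that $\mathcal A^*\ge2\sqrt V\,G(\mu)-\rho^2V^p$. Since $K=(1+\lambda)\mathcal A^*/2$ and $p\to\infty$, we obtain $\liminf\mathbb E\langle X,W_1\rangle\ge G(\mu)$ for the sampler's pair. The laws of $(W_1,X)$ have fixed marginals, and every limit point is an optimal coupling. They therefore converge to the law of $(Z,T(Z))$.

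Finally, Eq. (3) gives
$$x^\circ(t)-X=\frac{W_{v(t)}}{u(t)}+\frac1{u(t)}\int_0^{v(t)}(M_v-X)\,du. \tag{7}$$
Both the last term and $M_{v(t)}-X$ have $L^2$ norm at most $\sqrt{J/u(t)}$. As $v(t)\to1$ and $u(t)\to t^{-1/2}$, the claim follows. ∎

The zero-noise limit is therefore optimal transport. In general this differs from the probability flow map that CM distills (Lavenant & Santambrogio, 2022).

These results also cover imperfect training. Let $\lambda\le1$ be constant, and let $g$ be conservative with $\mathcal L(g)+\mathcal P(g)\le\mathcal L(h^\circ)+\epsilon$. Here $\gamma=\frac{1+\lambda}{2\lambda}t^{-(1-\lambda)/2}$ is nondecreasing in $v$. Girsanov's theorem with Eq. (5), and Eq. (7), give
$$\mathrm{KL}\big(x^\circ(t)\,\|\,x^g(t)\big)\le\frac{1+\lambda}{4\lambda}\,t^{-\frac{1-\lambda}2}\,\epsilon,\qquad W_2\big(x^\circ(t),\mu\big)\le\sqrt{td}+\sqrt J\,t^{\frac{1+\lambda}4},$$
where $x^g$ is the sampler of $g$.

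## 5. Conclusion

Every sampler in the family of Lai et al. (2023b) supports an unbiased generative model, obtained from ordinary noised data by DSM and a consistency penalty. The parameter $\lambda$ trades denoising accuracy against one-step accuracy, with dimension-free control of both. Our results concern population losses and bounded data. Identifying the minimizer uses conservativity, and the penalty uses a supremum norm. Whether a sampled penalty suffices, and whether these models have a tractable likelihood for $\lambda\notin\{0,1\}$, remain open.

## A. Auxiliary lemmas and propositions

There are two ways to learn the vector $X$ of a pair. One can watch the filtration, or one can observe $X$ through an independent Gaussian channel. Let $m(r)=\mathrm{mmse}(1/r)$. For a horizon $V$ and $\delta>0$, define
$$R(\delta)=\mathrm{Leb}\{r>0:m(r)>\delta\},\qquad S(\delta)=\mathrm{Leb}\{v\in[0,V]:D(v)>\delta\}.$$
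These are the signal-to-noise ratio and the time (capped at $V$) needed to reach error $\delta$. Note that $R(\delta)\le d/\delta$. Their geometric mean controls the correlation of $X$ with $W$.

**Proposition A.1.** *For every pair and every $V$,*
$$\mathbb E\langle X,W_V\rangle\le\int_0^\infty\sqrt{R(\delta)S(\delta)}\,d\delta=\int_0^{\sqrt V}\!\!\int_0^\infty\min\{m(a^2),D(b^2)\}\,da\,db. \tag{8}$$

Taking $V=1$ and discarding $D$ recovers the known bound $G(\mu)\le\int_0^\infty m(a^2)\,da$ of Section 3.2. Keeping $D$ gives the sharp constant for every schedule.

**Lemma A.2.** *For $\theta\in(0,1]$, the constant $C_\theta=\sup_{t,t'}\frac{u(t')}{u(t)}(2\sqrt{t'/t}-\theta)$ is finite. Every pair satisfies*
$$2\,\mathbb E\langle X,W_V\rangle-\theta\int_0^VD\,du\le C_\theta\,\mathcal L^*.$$

Next, each pair gives a lower bound on the regularized loss.

**Lemma A.3.** *Given a pair, let $y_v=W_v+\int_0^vM\,du$. For every conservative denoiser $g$ and every $V$,*
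$$\mathcal L(g)+\mathcal P(g)\ge\mathcal A_V+\int_0^V\mathbb E|g(y_v,v)-M_v|^2\,du .$$

The last statement shows that this lower bound is attained in the limit.

**Proposition A.4.** *There is a conservative $\lambda$-consistent denoiser $h^\circ$ whose sampler has output $X\sim\mu$. The resulting pair satisfies $M_v=h^\circ(y_v,v)$ for $v>0$, and*
$$\int_0^\infty D\,du<\infty,\qquad \mathcal L(h^\circ)\le\liminf_{V\to\infty}\mathcal A_V .$$

## B. Proofs

### B.1 Proof of Proposition A.1

The equality in Eq. (8) is the layer-cake formula. For the inequality, we combine initial enlargement of filtrations (Jacod, 1985) with stochastic localization (Eldan, 2013). We may assume that the filtration satisfies the usual conditions, since augmenting it changes $D$ at only countably many times.

**Step 1: reduction to finite support.** Suppose $X_n\to X$ in $L^2$ and $|X_n|\le\rho$. Then $\mathbb E\langle X_n,W_V\rangle$ and $D_n(v)$ converge to their counterparts for $X$. Also $\limsup_n m_n(r)\le m(r)$, because the MMSE is an infimum over bounded Lipschitz estimators, and the risk of each such estimator converges.

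We have $m_n(a^2)\le\min(\rho^2,d/a^2)$, which is integrable in $a$. By the reverse Fatou lemma, Eq. (8) passes to the limit.

Now quantize $X$, and with a small independent probability replace it by a uniformly chosen atom. It thus suffices to treat $X$ with distinct values $x_1,\dots,x_n$, $n\ge2$, for which the probabilities $p_i(v)=\mathbb P(X=x_i\mid\mathcal F_v)$ are bounded below by a positive constant.

**Step 2: the drift of $W$ given $X$.** Each $p_i$ is a bounded martingale. Projecting it on $W$ gives $d\langle p_i,W\rangle=\alpha_i\,dv$, with $\alpha_i$ predictable, $\mathbb E\int|\alpha_i|^2dv\le1$ and $\sum_i\alpha_i=0$. Set
$$b_v=\sum_i\mathbf 1\{X=x_i\}\,\frac{\alpha_i(v)}{p_i(v)} .$$
This process is square integrable, and $\mathbb E[b_v\mid\mathcal F_v]=0$. For $v_1<v_2$ and $A\in\mathcal F_{v_1}$,
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{X=x_i}(W_{v_2}-W_{v_1})\big]=\mathbb E\Big[\mathbf 1_A\int_{v_1}^{v_2}\alpha_i\,dv\Big]=\mathbb E\Big[\mathbf 1_A\mathbf 1_{X=x_i}\int_{v_1}^{v_2}b_v\,dv\Big].$$
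By Lévy's characterization, $\widetilde W=W-\int b\,dv$ is a Brownian motion in the filtration $\mathcal F_v\vee\sigma(X)$. In particular,
$$\mathbb E\langle X,W_V\rangle=\int_0^V\mathbb E\langle X,b_v\rangle\,dv. \tag{9}$$

Let $Y_r=rX+B_r$, where $B$ is a Brownian motion independent of everything else. Put $\mathcal G_{v,r}=\mathcal F_v\vee\sigma(Y_{r'}:r'\le r)$ and define
$$\Gamma=\mathrm{Cov}(X\mid\mathcal G_{v,r}),\qquad\Lambda=\mathrm{Cov}(X,b_v\mid\mathcal G_{v,r}),\qquad F(v,r)=\mathbb E\,\mathrm{tr}\,\Gamma .$$
The function $F$ is positive and nonincreasing in each variable. It satisfies $F(v,r)\le\min\{D(v),m(r)\}$.

**Step 3: varying $r$.** Fix $v$. The posterior weights are $q_i\propto p_i(v)\exp(\langle x_i,Y_r\rangle-r|x_i|^2/2)$. By Itô's formula,
$$dq_i=q_i\,\big\langle x_i-\mathbb E[X\mid\mathcal G_{v,r}],\,d\widehat B_r\big\rangle,$$
where $\widehat B$ is the innovation Brownian motion. Hence
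$$d\,\mathbb E[X\mid\mathcal G_{v,r}]=\Gamma\,d\widehat B_r,\qquad d\,\mathbb E[b_v\mid\mathcal G_{v,r}]=\Lambda^\top d\widehat B_r .$$
These martingales converge to $X$ and $b_v$ as $r\to\infty$, and the second starts at zero. For almost every $v$, Itô's isometry gives
$$\mathbb E\|\Gamma\|_F^2=-\partial_rF,\qquad\mathbb E\langle X,b_v\rangle=\int_0^\infty\mathbb E\langle\Gamma,\Lambda^\top\rangle_F\,dr. \tag{10}$$

**Step 4: varying $v$.** Fix $r$, and write $N_v=\mathbb E[X\mid\mathcal G_{v,r}]$ and $\bar b_v=\mathbb E[b_v\mid\mathcal G_{v,r}]$. The process
$$\widehat W=W-\int\bar b\,dv=\widetilde W+\int(b-\bar b)\,dv$$
is a Brownian motion in $(\mathcal G_{v,r})_v$. Let $I=\int_{v_1}^{v_2}\Lambda\,d\widehat W$.

The process $\widetilde W$ is also a Brownian motion in $\mathcal F_v\vee\sigma(X,B)$, where $X$ is known at time zero. So the $\widetilde W$ part of $I$ is orthogonal to $X$, and
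$$\mathbb E\langle N_{v_2}-N_{v_1},I\rangle=\mathbb E\langle X,I\rangle=\int_{v_1}^{v_2}\mathbb E\langle X,\Lambda(b_v-\bar b_v)\rangle\,dv=\int_{v_1}^{v_2}\mathbb E\|\Lambda\|_F^2\,dv=\mathbb E|I|^2 .$$
By Cauchy–Schwarz, $\mathbb E|I|^2\le\mathbb E|N_{v_2}-N_{v_1}|^2=F(v_1,r)-F(v_2,r)$. Thus
$$\mathbb E\|\Lambda\|_F^2\le-\partial_vF\quad\text{for almost every }v. \tag{11}$$

**Step 5: integration over error levels.** Let $\kappa$ be any positive Borel function. Eqs. (9)–(11) and the arithmetic–geometric mean inequality give
$$2\,\mathbb E\langle X,W_V\rangle\le\int_0^V\!\!\int_0^\infty\Big(\kappa(F)\,|\partial_rF|+\frac{|\partial_vF|}{\kappa(F)}\Big)\,dr\,dv .$$
If $\phi$ is monotone with values in $[0,c]$ and $k\ge0$ is Borel, then $\int k(\phi)|\phi'|\le\int_0^ck$. Apply this in $r$ to the first term and in $v$ to the second. The right side is at most
$$\int_0^V\!\!\int_0^{D(v)}\kappa(\delta)\,d\delta\,dv+\int_0^\infty\!\!\int_0^{m(r)}\frac{d\delta}{\kappa(\delta)}\,dr=\int_0^{\rho^2}\Big(\kappa S+\frac R\kappa\Big)\,d\delta .$$
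Choose $\kappa=\sqrt{(R+\epsilon)/(S+\epsilon)}$. The integrand is then at most $2\sqrt{(R+\epsilon)(S+\epsilon)}$. Since $R\le d/\delta$ and $S\le V$, dominated convergence as $\epsilon\to0$ proves Eq. (8). ∎

### B.2 Proof of Lemma A.2

For $t'\ge t$ we have $u(t')/u(t)\le\sqrt{t/t'}$, so the expression defining $C_\theta$ is at most $2$. For $t'<t$ it is positive only when $t'>\theta^2t/4$, and there $u(t')/u(t)\le(2/\theta)^{1+\lambda_+}$. Hence $C_\theta<\infty$.

Both $m$ and $D$ are nonincreasing. With $u(\infty)=0$, the layer-cake formula gives
$$\mathcal L^*=\int_0^\infty u\big(1/R(\delta)\big)\,d\delta,\qquad\int_0^VD\,du=\int_0^\infty u_{S(\delta)}\,d\delta .$$
If $R,S>0$, put $t=1/R$ and define $t'$ by $v(t')=S$. Then $\sqrt S=u(t')\sqrt{t'}$, and
$$2\sqrt{RS}-\theta u_S=u(t')\Big(2\sqrt{t'/t}-\theta\Big)\le C_\theta\,u(1/R).$$
The outer inequality is immediate if $R=0$ or $S=0$. Integrate in $\delta$ and apply Proposition A.1. ∎

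### B.3 Proof of Lemma A.3

Assume that $\mathcal L(g)+\mathcal P(g)<\infty$. In the coordinates $(y,v)$, write $g=\nabla\chi$ with $\chi$ smooth, and put
$$e=\partial_v\chi+\tfrac12\Delta\chi+\tfrac12\gamma|g|^2 .$$
Then $\nabla e$ is the left side of Eq. (4) for $g$. It and $-\mathcal R_g$ are the drift of the same process on the two clocks, so $\sup_y|\nabla e|\,|dv|=\sup_x|\mathcal R_g|\,|dt|$.

If $d\xi=\alpha\,du+dB$ with $\alpha$ bounded and adapted and $B$ a Brownian motion, Itô's formula gives
$$d\,\mathbb E\chi(\xi_v,v)=\tfrac12\,\mathbb E\big(|\alpha_v|^2-|g(\xi_v,v)-\alpha_v|^2\big)\,du+\mathbb E\,e(\xi_v,v)\,dv. \tag{12}$$

Let $W'$ be a Brownian motion independent of the pair, and let $z_v=u_vX+W'_v$ be the noised data. Set $\zeta=y_V-z_V$, and redefine $y_v=z_v+\zeta$ for $v>V$.

Apply Eq. (12) to $z$ with $\alpha=X$. Apply it to $y$ with $\alpha=M$ before time $V$. After time $V$, use $\alpha=X$ in the filtration generated by $\mathcal F_V$, $X$ and $W'$. Since $\chi$ is uniformly Lipschitz in space, $\mathbb E[\chi(y_v,v)-\chi(z_v,v)]\to0$ as $v\to0$. Subtracting, we obtain for $V'\ge V$
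$$
\begin{aligned}
2\,\mathbb E[\chi(y_{V'},V')-\chi(z_{V'},V')]={}&\int_0^{V'}\mathbb E|g(z_v,v)-X|^2du-\int_0^V\big(D+\mathbb E|g(y_v,v)-M_v|^2\big)du\\
&-\int_V^{V'}\mathbb E|g(y_v,v)-X|^2du+2\int_0^{V'}\mathbb E[e(y_v,v)-e(z_v,v)]\,dv .
\end{aligned}\tag{13}
$$
The first integral is at most $\mathcal L(g)$. The last term is at most $\mathcal P(g)$, because
$$\mathbb E|y_v-z_v|\le\sqrt{2vd}+\rho u_v=u(t)\big(\sqrt{2td}+\rho\big).$$

The left side of Eq. (13) equals $2\int_0^1\mathbb E\langle g(z_{V'}+\theta\zeta,V'),\zeta\rangle\,d\theta$. Given $(X,\zeta,z_V)$, the vector $z_{V'}$ is Gaussian with covariance $(V'-V)I$. Shifting it by $\theta\zeta$ changes its conditional law by at most $|\zeta|/\sqrt{V'-V}$ in total variation. As $g$ is bounded, the left side is
$$2\,\mathbb E\langle g(z_{V'},V'),\zeta\rangle+o(1)\qquad(V'\to\infty).$$

Since $\mathcal L(g)<\infty$ and $u_v\to\infty$, we have $\mathbb E|g(z_{V'},V')-X|^2\to0$ along some sequence $V'\to\infty$. Along it, the left side of Eq. (13) tends to
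$$2\,\mathbb E\langle X,\zeta\rangle=2\,\mathbb E\langle X,W_V\rangle-2\int_0^VD\,du .$$
Drop the third term on the right of Eq. (13), which is nonpositive, and rearrange. ∎

### B.4 Proof of Proposition A.4

For $h=\nabla\psi$, Eq. (4) is the gradient of an equation of the same form as the Parisi PDE. We use the Cole–Hopf construction with step coefficients that is standard for that equation (see Auffinger & Chen, 2015).

**Step 1: a finite problem.** For each integer $n\ge1$, make three choices.

- A measurable map $Q_n$ from the support of $\mu$ to a finite subset of it, with $|Q_nx-x|\le\eta_n$ and $\eta_n(\sqrt n+u_n)\le1/n$. Let $Q_nX$ have atoms $x_i$, probabilities $\mu_i>0$ and entropy $H$.
- A positive step function $\gamma_n$ on $[0,n]$, with $\|\gamma_n-\gamma\|_{L^2[0,n]}\le1/n$ and $|\gamma_n-\gamma|\le1/n$ on $[1/n,n]$.
- A number $\beta>0$ with $H/\beta\le1/n$.

For a vector $c=(c_i)$, set
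$$\psi(y,n)=\frac1\beta\log\sum_i\mu_ie^{\beta(\langle y,x_i\rangle-c_i)},\qquad\pi_i(y)=\mu_ie^{\beta(\langle y,x_i\rangle-c_i-\psi(y,n))}.$$
On a step with right endpoint $v_j$ and value $\gamma_n=k$, define recursively
$$\psi(y,v)=\frac1k\log\mathbb E\exp\big(k\,\psi(y+\sqrt{v_j-v}\,Z,\,v_j)\big).$$
Then $\partial_v\psi+\frac12\Delta\psi+\frac12\gamma_n|\nabla\psi|^2=0$ on each step.

The recursion replaces the gradient by a weighted average of gradients. It replaces the Hessian by a weighted average of Hessians plus $k$ times the covariance of the gradients. Hence $\psi$ is convex in $y$ with bounded Hessian, and $h_n=\nabla\psi$ satisfies $|h_n|\le\rho$.

Let $y^n$ be the strong solution of $dy^n=\gamma_nh_n(y^n,v)\,dv+dW$ with $y^n_0=0$, and let $(\mathcal F_v)$ be the filtration of $W$. Differentiating the equation for $\psi$ shows that $M^n_v=h_n(y^n_v,v)$ and $\partial_{c_i}\psi(y^n_v,v)$ are bounded martingales. In particular,
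$$\partial_{c_i}\psi(0,0)=-\mathbb E\,\pi_i(y^n_n).$$

Put $\bar c=\sum_i\mu_ic_i$. The function $c\mapsto\psi(0,0)+\bar c$ is unchanged when a constant is added to every $c_i$. By Jensen's inequality it is at least
$$\sum_i\mu_i\big(c_i-\min_jc_j\big)+\beta^{-1}\log\min_i\mu_i .$$
It therefore has a minimizer, which we fix. At this minimizer, $\mathbb E\,\pi_i(y^n_n)=\mu_i$.

Using extra randomness, draw $X'_n=x_i$ with probability $\pi_i(y^n_n)$. Then $X'_n$ has the law of $Q_nX$, and $\mathbb E[X'_n\mid\mathcal F_v]=M^n_v$. Put $D_n(v)=\mathbb E|X'_n-M^n_v|^2$.

**Step 2: a uniform variance bound.** The terminal condition satisfies, for every $j$,
$$\langle y,x_j\rangle-c_j+\beta^{-1}\log\mu_j\ \le\ \psi(y,n)\ \le\ \sum_i\pi_i(y)\big(\langle y,x_i\rangle-c_i\big).$$
The gap in the second inequality is $\beta^{-1}\sum_i\pi_i\log(\pi_i/\mu_i)\ge0$.

Eq. (12) applies to $\psi$ with $e=0$ and with $\gamma_n\,dv$ in place of $du$. Taking $\alpha=M^n$ and using the upper bound gives
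$$\psi(0,0)+\bar c\le\mathbb E\langle X'_n,W_n\rangle+\tfrac12\int_0^n\mathbb E|M^n_v|^2\,\gamma_n\,dv .$$
Taking for $\alpha$ a copy of $X'_n$ independent of $W$, and using the lower bound, gives
$$\psi(0,0)+\bar c\ge\tfrac12\,\mathbb E|X'_n|^2\int_0^n\gamma_n\,dv-H/\beta .$$
Together these yield
$$2\,\mathbb E\langle X'_n,W_n\rangle-\int_0^nD_n\gamma_n\,dv\ge-2/n. \tag{14}$$

Draw $X_n\sim\mu$ with $Q_nX_n=X'_n$, so that $(W,X_n)$ is a pair. Replacing $X'_n$ by $X_n$ changes the correlation by at most $\eta_n\sqrt{nd}$, and changes each conditional variance by at most $2\rho\eta_n$. Replacing $\gamma_n$ by $\gamma$ changes the integral in Eq. (14) by at most $\rho^2/\sqrt n$. Lemma A.2 with $\theta=1/2$ therefore gives
$$2\,\mathbb E\langle X'_n,W_n\rangle-\tfrac12\int_0^nD_n\gamma_n\,dv\le C_{1/2}\mathcal L^*+o(1).$$
Subtract Eq. (14). For a constant $K_0$ independent of $n$,
$$\int_0^nD_n\,du\le K_0,\qquad\text{and hence}\qquad D_n(v)\le K_0/u_v\quad(0<v\le n). \tag{15}$$

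**Step 3: passing to the limit.** We use the interior parabolic estimate (Lieberman, 1996, Chapter VII). If $f\in W^{2,1}_p$ solves $\partial_vf+\frac12\Delta f+b\cdot\nabla f=0$ on a cylinder, with $|f|,|b|\le K_1$, then its $W^{2,1}_p$ norm on a compactly contained cylinder is bounded in terms of $K_1,p,d$ and the two cylinders. For $p>d+2$, this bounds Hölder norms of $f$ and $\nabla f$.

Each component of $h_n$ solves such an equation with $b=\gamma_nh_n$. Along a subsequence, $h_n$ and $\nabla h_n$ thus converge locally uniformly on $\mathbb R^d\times(0,\infty)$. The limit $h^\circ$ is bounded by $\rho$ and solves Eq. (4). It is smooth by iterating interior Schauder estimates. It is the gradient of a function $\chi$ that is convex in $y$, because its Jacobian is a limit of symmetric positive semidefinite matrices. By Proposition 3.2, $h^\circ$ is $\lambda$-consistent.

Let $y$ be its sampler and $X$ its output, so that $M_v=h^\circ(y_v,v)$ converges to $X$. By Girsanov's theorem, the relative entropy of the law of $y$ with respect to that of $y^n$ on $[0,V]$ is
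$$\tfrac12\int_0^V\mathbb E\big|\gamma h^\circ(y_v,v)-\gamma_nh_n(y_v,v)\big|^2dv\longrightarrow0 .$$
Consequently $M^n_v\to M_v$ in law for each $v>0$.

Eq. (15) now gives $W_2(M_v,\mu)^2\le K_0/u_v$. Letting $v\to\infty$ shows that $X\sim\mu$. Moreover,
$$D_n(v)=\mathbb E|X'_n|^2-\mathbb E|M^n_v|^2\longrightarrow D(v).$$
By Fatou's lemma, $\int_0^\infty D\,du\le K_0$. Since $D$ is nonincreasing, this implies $u_VD(V)\to0$.

**Step 4: the loss of $h^\circ$.** Apply Eq. (13) with $g=h^\circ$ and $V'=V$. Its derivation does not use finiteness of the loss. Here $e$ depends only on $v$, and $g(y_v,v)=M_v$. Thus
$$\int_0^V\mathbb E|h^\circ(z_v,v)-X|^2du=\int_0^VD\,du+2\,\mathbb E[\chi(y_V,V)-\chi(z_V,V)].$$
By convexity, the last expectation is at most
$$
\begin{aligned}
\mathbb E\langle M_V,y_V-z_V\rangle&=\mathbb E\langle X,W_V\rangle+\int_0^V\mathbb E|M_v|^2du-u_V\,\mathbb E|M_V|^2\\
&=\mathbb E\langle X,W_V\rangle-\int_0^VD\,du+u_VD(V).
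\end{aligned}
$$
The loss up to time $V$ is therefore at most $\mathcal A_V+2u_VD(V)$. Letting $V\to\infty$ completes the proof. ∎
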